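# Distributed Averaging with Memory at a Subset of the Nodes: A Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** One extra register per node is known to reduce the time of distributed averaging from the relaxation time $\tau$ to order $\sqrt\tau$. We ask what remains of this speed-up when only a set $S$ of nodes has memory and the others keep the standard iteration. The network has $N$ nodes and is fixed and synchronous, with a symmetric, nonnegative, positive semidefinite weight matrix. Let $H$ be the largest expected time for the associated random walk to hit $S$. For every connected graph and every nonempty $S$, we give a linear time-invariant rule, tuned from $\tau$, $H$ and mean return times, with one extra register at each node of $S$. All values converge to a known multiple of the average, reaching accuracy $\varepsilon$ in $O(\sqrt{\tau(H+1)}\log(1/\varepsilon))$ iterations. A periodic variant converges to the average itself at the same order of rate. On graphs of bounded degree ratio with lazy Metropolis weights, a suitable fraction $\delta\ge16/N$ of the nodes gives time $O(\delta^{-1}\sqrt\tau\log(1/\varepsilon))$. We also prove a lower bound for arbitrary deterministic protocols at the memory nodes, provided their signals have $O(\log N)$ bits of range and precision. Up to logarithmic factors, the best time with $k$ memory nodes is then $N^2/k$ on a chain, and $N/\sqrt k$ on a square grid with evenly spaced memory nodes.

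**Keywords:** Distributed signal processing, average consensus, linear prediction, hitting times.

## I. Introduction

In the average consensus problem, $N$ nodes each hold a number and must learn the mean by communicating with their neighbors. The standard solution is the iteration $x(t+1)=Wx(t)$ [1], [2]. Its speed is governed by the relaxation time $\tau=1/(1-\lambda_2(W))$, which is of order $N^2$ on a chain and $N$ on a square grid. Oreshkin, Coates and Rabbat [3] proved that if every node stores one past value and uses it for prediction, the time falls to order $\sqrt\tau$.

That result requires every node to change its update. In a deployed network it may be possible to modify only some of the nodes, and there is reason to expect little from doing so. Prediction works because each node almost cancels the damping in its own update. An unmodified node keeps all of its damping, so a network made mostly of such nodes should remain slow. For ordinary momentum on a chain, Proposition 1 confirms this.

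This paper shows how to remove the obstacle. A memory node can cancel the damping of the nodes around it as well as its own. Its prediction gain must then be close to the number of nodes it represents, which can be far above the usual stability limit of one. With the right gains and a suitably smoothed predictor, the network is stable for every topology and every placement. The convergence time is bounded by the geometric mean of the relaxation time and the time needed to reach a memory node.

### A. Related Work

The square-root speed-up of two-step recursions goes back to Golub and Varga [4] and Polyak [5]. It was used for load balancing in [6] and analyzed for predictive consensus in [3]. Later work obtained linear time on all graphs [7], studied longer memories [8], and treated asynchronous [9] and slowly varying [10] networks. All of these schemes place memory at every node. Scheduled step sizes [11] achieve the speed-up without memory, but they too alter the update at every node.

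The closest earlier idea that we know is predictive pinning control [12], in which a few nodes run model predictive controllers to hasten consensus. We are not aware of a previous bound giving a polynomial speed-up for an arbitrary graph and an arbitrary set of modified nodes. In a different direction, Sundaram and Hadjicostis [13] showed that a node with long memory and exact arithmetic can recover the average from $O(N)$ of its own past values. This is why our lower bound must limit precision.

The proofs use several known tools. Harmonic extension and the Schur complement underlie Guyan and Kron reduction [14], [15]. Adding a position–velocity term to an energy is a standard method for damped waves [16]. Greedy selection of pinned nodes is common in leader selection [17]. The lower bound uses the Carne–Varopoulos inequality [18], [19].

### B. Summary of Contributions

All results assume the weight conditions of Section II.

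- We give explicit gains for any nonempty set of memory nodes, and prove a non-asymptotic error bound with time constant $O(\sqrt{\tau(H+1)})$ (Theorem 1).
- We show that a periodic variant brings completely unmodified nodes to the exact average at the same order of rate (Theorem 2).
- We show that, on graphs of bounded degree ratio with lazy Metropolis weights, any fixed fraction of the nodes gives the full order-$\sqrt\tau$ time if it is suitably placed. Random placement loses at most a logarithm (Theorem 3).
- We prove a lower bound for nonlinear protocols with unlimited memory and limited signal precision (Theorem 4). It matches the upper bound, up to logarithms, on chains and on grids with evenly spaced memory nodes.

### C. Paper Organization

Section II describes the model and the update rule. Section III states the results, and Section IV applies them to the chain and the grid. Section V contains the proofs, and Section VI concludes.

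## II. Problem Formulation

The network is a connected undirected graph on a set $V$ of $N\ge2$ nodes. Node $i$ starts with $x_i(0)$, and $\bar x$ is the mean of these values. Unmarked norms are Euclidean, and $\|f\|_M^2=f^TMf$.

Throughout, $W$ is symmetric, entrywise nonnegative and positive semidefinite, with $W\mathbf 1=\mathbf 1$. For $i\ne j$, we have $W_{ij}>0$ exactly when $i$ and $j$ are neighbors. The lazy Metropolis weights $W_{ij}=1/(2\max\{d_i,d_j\})$, where $d_i$ is the degree of $i$, satisfy these conditions. Semidefiniteness can always be obtained by the shift $W\mapsto(I+W)/2$, also used in [3].

A nonempty set $S\subseteq V$ of *memory nodes* is given, and $U=V\setminus S$. The nodes of $U$ run the standard iteration:

$$x_i(t+1)=\sum_jW_{ij}x_j(t),\qquad i\in U.\tag{1}$$

Each $i\in S$ has one extra register $z_i$ and runs

$$\begin{aligned}z_i(t+1)&=z_i(t)+\frac{x_i(t)-z_i(t)}{h},\\ x_i(t+1)&=\sum_jW_{ij}x_j(t)+b_i\,\frac{x_i(t)-z_i(t)}{h}.\end{aligned}\tag{2}$$

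Thus $z_i$ is a moving average over about $h$ steps, and $(x_i-z_i)/h$ estimates the change per step. The node extrapolates this trend with gain $b_i$. For $h=1$, rule (2) adds the usual momentum term $b_i(x_i(t)-x_i(t-1))$. Every node still broadcasts one scalar per iteration.

Consider the random walk with transition matrix $W$. Let $u_j$ be the expected time to hit $S$ from $j$, with $u_j=0$ on $S$. Define

$$H=\max_j u_j,\qquad m_i=1+\sum_jW_{ij}u_j\quad(i\in S).\tag{3}$$

The number $m_i$ is the mean return time to $S$ from $i$. It also measures how many nodes $i$ represents: if one walk starts from every node, the expected number that first meet $S$ at $i$ is $m_i$ (see Section V-A). In particular, $\sum_{i\in S}m_i=N$.

## III. Main Results

### A. Gains and Convergence Rate

We first record that small gains do not help.

**Proposition 1.** *Consider the chain with edge weights $1/4$. Suppose $1\le h\le\tau/6$, $b_i\ge0$ and $\sum_ib_i\le N/12$. Then the recursion (1)–(2) has a real eigenvalue in $(1-3/\tau,1)$.*

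Hence ordinary momentum, with $0\le b_i\le1$, at a twelfth of the nodes improves the spectral gap by less than a factor of three, wherever those nodes are placed. The main theorem uses gains whose sum is just below $N$.

**Theorem 1 (Geometric-mean law).** *Let $S$ be any nonempty set and let $h\ge2H+4$. Suppose $\tau\ge4h$, and put $c=\sqrt{h/\tau}$. Choose gains satisfying*

$$(1-2c)\,m_i\le b_i\le(1-c)\,m_i,\tag{4}$$

*and let $\sigma=1-\frac1N\sum_ib_i\in[c,2c]$. Then (1)–(2), started with $z(0)=0$, satisfies*

$$\|\sigma x(t)-\bar x\mathbf 1\|\le21\exp\Big(-\frac{t}{20\sqrt{h\tau}}\Big)\|x(0)\|\qquad\text{for all }t\ge0.$$

The choice $b_i=(1-c)m_i$ gives $\sigma=c$. The nodes may apply this factor once to their inputs, or when reading their outputs.

If $\tau<4h$, the standard iteration already has time constant $\tau\le2\sqrt{h\tau}$. So in all cases, error $\varepsilon\|x(0)\|$ with $\varepsilon\le1/2$ is reached in

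$$O\big(\sqrt{\tau(H+1)}\,\log(1/\varepsilon)\big)$$

iterations. For $S=V$ we have $H=0$, which recovers the order obtained in [3]. The theorem also holds with $\tau$ replaced by any upper bound on the relaxation time.

### B. Convergence without Rescaling

The factor $\sigma$ is the only thing that the nodes of $U$ need to know. The memory nodes can remove this requirement.

Each $i\in S$ keeps a ledger $a_i$, the cumulative amount that it has added to its value beyond the standard update. To *settle* is to subtract $a_i$ from $x_i$ and reset $a_i$ to zero, as part of the last iteration of a stage. Take $b_i=(1-c)m_i$ and repeat the following period of $3T$ iterations.

1. Set $z_i=x_i$, run (2) for $T$ iterations, and settle. Store $\zeta_i=z_i$.
2. Run (2) for $T$ further iterations.
3. Hold $x_i$ at $\zeta_i+c(z_i-\zeta_i)$ for $T$ iterations, leaving $z_i$ unchanged, and settle.

A memory node now uses three extra registers and a counter.

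**Theorem 2.** *Let $S$, $h$, $\tau$ and $c$ be as in Theorem 1. There is an absolute constant $C_0$ such that, with $T=\lceil C_0\sqrt{h\tau}\ln(N\tau)\rceil$, the periodic scheme satisfies*

$$\|x(t)-\bar x\mathbf 1\|\le(N\tau)^{C_0}\exp\Big(-\frac{t}{240\sqrt{h\tau}}\Big)\|x(0)-\bar x\mathbf 1\|\qquad\text{for all }t\ge0.$$

The $\varepsilon$-convergence time, as defined in [3], is therefore $O(\sqrt{h\tau}\log(N\tau/\varepsilon))$. The bound allows a polynomially large transient.

### C. Number and Placement of the Memory Nodes

Let $\omega$ be the minimum degree multiplied by the minimum edge weight. For lazy Metropolis weights, $\omega\ge d_{\min}/(2d_{\max})$.

**Theorem 3.** *Let $0<\delta\le1$.*

*(a) If $\delta N\ge16$, there is a nonempty set $S$ with $|S|\le\delta N$ and $H\le1600/(\omega\delta^2)$.*

*(b) Suppose $\delta N\ge576\lceil2\log_2N\rceil$, and let each node join $S$ independently with probability $\delta$. With probability at least $1-1/N$, the set $S$ is nonempty and $H=O(\omega^{-1}\delta^{-2}\log^2N)$.*

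Combining this with Theorem 1 gives the following.

**Corollary 1.** *Suppose $d_{\max}/d_{\min}$ is bounded and $W$ has lazy Metropolis weights. For $16/N\le\delta\le1$, some set of at most $\delta N$ memory nodes gives averaging time $O(\delta^{-1}\sqrt\tau\log(1/\varepsilon))$. A random set as in Theorem 3(b) loses at most a factor $O(\log N)$, with probability at least $1-1/N$.*

This covers all bounded-degree graphs and all regular graphs.

### D. A Lower Bound for Arbitrary Protocols

We now give the memory nodes much more freedom. Fix $R\ge1$ and $0<\nu\le1$. An *$(R,\nu)$-protocol* works as follows.

- The inputs $x_i(0)$ lie in $[0,1]$, and the nodes of $U$ follow (1).
- At each time, every node obtains readings of its own and its neighbors' values. Each reading has an arbitrary error of size at most $\nu$.
- A node $i\in S$ chooses $x_i(t+1)\in[-R,R]$ as any function of its input and its readings up to time $t$.
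- The estimate of any node at time $t$ is any function of its input and its readings up to time $t$.

These functions may depend on the node, the time, $W$ and $S$.

For a nonempty set $Z\subseteq V$ and a node $i$, define

$$D_S(Z,i)=\min\sum_{r=1}^{p}\operatorname{dist}(j_{r-1},j_r)^2.$$

The minimum is over all sequences with $j_0\in Z$, $j_p=i$ and $j_1,\dots,j_{p-1}\in S$.

**Theorem 4.** *Suppose that, under an $(R,\nu)$-protocol, the estimate of node $i$ at time $T$ differs from $\bar x$ by less than $|Z|/(2N)$, for all inputs and all reading errors. Then*

$$T+1\ge\frac{D_S(Z,i)}{8\ln(4RN^3/\nu)}.$$

### E. Decentralized Initialization

Given upper bounds on $\tau$ and $H$, the gains can be measured in one run. Start the nodes of $U$ at $1$ and hold the nodes of $S$ at $0$. Each $i\in S$ accumulates

$$\hat m_i=1+\sum_{s<t}\sum_jW_{ij}x_j(s).$$

Then $\hat m_i$ increases to $m_i$. By the facts in Section V-A, the total deficit is $\mathbf 1^TW_{UU}^t\mathbf 1\le Ne^{-t/H}$.

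For $0<\eta\le1$ and $t\ge H\ln(N/(c\eta))$, the gains $b_i=(1-c)\hat m_i$ therefore satisfy (4), and $c\le\sigma\le(1+\eta)c$. Using $c$ in place of $\sigma$ in Theorem 1 changes the limit by a relative error of at most $\eta$.

## IV. Examples and Discussion

In this section $k=|S|$. We consider $(R,\nu)$-protocols with $R$ and $1/\nu$ polynomial in $N$, and ask for error below $1/4$ at every node.

Rule (2) meets this requirement on chains and grids if the two polynomials are large enough. Reading errors perturb $x(t+1)$ by a vector of norm at most $\sqrt N\nu$. By linearity and Theorem 1, their total effect on $\sigma x(t)$ is at most $22t\sqrt N\nu$. The values are at most $22\sqrt N(1+t\nu)/c$ in size.

*Chain.* With edge weights $1/4$, we have $\tau=\Theta(N^2)$. Evenly spaced memory nodes give $H=O(N^2/k^2)$.

For the lower bound, let $Z$ be the first $\lceil N/2\rceil$ nodes and let $i$ be the last node. A minimizing sequence can be taken to have at most $k+1$ hops. The Cauchy–Schwarz inequality then gives $D_S(Z,i)\ge\lfloor N/2\rfloor^2/(k+1)$, for every placement.

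*Grid.* Take the $n\times n$ grid with edge weights $1/8$, so $\tau=\Theta(N)$. Let $\ell$ be an odd divisor of $n$ with $3\le\ell\le n/2$. Put a memory node at the center of each $\ell\times\ell$ block, so $k=N/\ell^2$. Reflection in the block boundaries maps the walk to the walk on one block. The commute-time identity and the logarithmic resistance of a square grid [20] give $H=O(\ell^2\log\ell)$.

For the lower bound, let $Z$ be the first $\lceil n/2\rceil$ columns and take $i$ in the last column. A hop of length $d$ between distinct memory nodes has $d^2\ge\ell d$. The two end hops have $d^2\ge\ell d-\ell^2/4$. Hence $D_S(Z,i)\ge\ell\lfloor n/2\rfloor/2$.

| Network | Time of rule (2) | Time of any $(R,\nu)$-protocol |
|---|---|---|
| Chain | $O\big(\frac{N^2}{k}\log N\big)$, even spacing | $\Omega\big(\frac{N^2}{k\log N}\big)$, any placement |
| Grid, block centers | $O\big(\frac{N}{\sqrt k}\log^{3/2}N\big)$ | $\Omega\big(\frac{N}{\sqrt k\log N}\big)$ |

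When $\tau<4h$, the upper bounds are met with zero gains. The processing gains $N$ and $\sqrt N$ found in [3] for these two topologies thus become $k$ and $\sqrt k$, up to logarithms.

## V. Proofs of Main Results

### A. Harmonic Extension

List the nodes of $S$ first, and omit all $U$-blocks if $U$ is empty. Put $L=I-W$ and $A=L_{UU}$. Then $0\preceq L\preceq I$, and $\|f\|^2\le\tau f^TLf$ whenever $f\perp\mathbf 1$.

The matrix $A^{-1}=\sum_{s\ge0}W_{UU}^s$ is symmetric and nonnegative, and $A^{-1}\mathbf 1=u_U$. Its row sums are at most $H$, so

$$A\succeq I/H,\qquad\|W_{UU}\|\le1-1/H.\tag{5}$$

For $y\in\mathbb R^S$, let $\Psi y=(y,\,A^{-1}W_{US}y)$ be its harmonic extension. The entry $\Psi_{ji}$ is the probability that the walk from $j$ first meets $S$ at $i$. We have $\Psi\mathbf 1=\mathbf 1$, and (3) gives $\Psi^T\mathbf 1=m$. With $\Lambda=\Psi^TL\Psi$,

$$L\Psi y=(\Lambda y,0),\qquad\ker\Lambda=\operatorname{span}\{\mathbf 1\}.$$

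**Lemma 1.** *For all $y\in\mathbb R^S$,*

$$\|\Psi y\|^2\le\sum_{i\in S}m_iy_i^2\le\|\Psi y\|^2+2H\,y^T\Lambda y.$$

*Proof.* Let $\psi=\Psi y$ and $\phi=\Psi(y^2)-\psi^2$, with squares taken entrywise. Then $\phi$ vanishes on $S$. Since $\psi$ is harmonic on $U$, for $j\in U$ we have

$$(A\phi_U)_j=\sum_lW_{jl}(\psi_l^2-\psi_j^2)=\sum_lW_{jl}(\psi_l-\psi_j)^2.$$

Consequently,

$$\sum_im_iy_i^2-\|\psi\|^2=\mathbf 1^T\phi=u_U^TA\phi_U=\sum_{j\in U}u_j\sum_lW_{jl}(\psi_l-\psi_j)^2.$$

This lies between $0$ and $2H\psi^TL\psi$. ∎

### B. A Decay Lemma

**Lemma 2.** *Let $K\succ0$, $P\succeq0$ and $\Gamma$ be symmetric, and let $\alpha>0$. Suppose*

$$\alpha K\preceq\Gamma\preceq\tfrac54K,\qquad3P\preceq\Gamma,\qquad\min_{f\in\ker P}\|X+f\|_\Gamma^2\le\frac{5}{2\alpha}\|X\|_P^2\ \text{ for all }X.\tag{6}$$

*Consider the recursion*

$$X(t+1)=X(t)+v(t),\qquad K\big(v(t+1)-v(t)\big)=-\Gamma v(t)-PX(t+1).\tag{7}$$

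*Then $E(t)=\|v(t)\|_K^2+\|X(t+1)\|_P^2$ satisfies $E(t)\le3e^{-\alpha t/10}E(0)$.*

*Proof.* Write $X=X(t)$, $Y=X(t+1)$, $v=v(t)$ and $v'=v(t+1)$. Taking the inner product of the second equation in (7) with $2v'$ gives

$$E(t+1)-E(t)=-\|v'-v\|_K^2+\|v'-v\|_\Gamma^2-\|v\|_\Gamma^2-\|v'\|_\Gamma^2+\|v'\|_P^2.$$

The first two terms sum to at most $\frac15\|v'-v\|_\Gamma^2\le\frac25(\|v\|_\Gamma^2+\|v'\|_\Gamma^2)$. Since $3P\preceq\Gamma$,

$$E(t+1)-E(t)\le-\tfrac12\|v\|_\Gamma^2.\tag{8}$$

Let a tilde denote projection onto the orthogonal complement of $\ker P$, in the $\Gamma$ inner product. Define

$$F(t)=\tilde X^TKv+\tfrac12\|\tilde X\|_\Gamma^2.$$

Take the inner product of the second equation in (7) with $\tilde Y$. Using $\tilde Y=\tilde X+\tilde v$, $\tilde Y^T\Gamma v=\tilde Y^T\Gamma\tilde v$ and $\tilde Y^TPY=\|Y\|_P^2$, we obtain

$$F(t+1)-F(t)=\tilde v^TKv-\tfrac12\|\tilde v\|_\Gamma^2-\|Y\|_P^2\le\alpha^{-1}\|v\|_\Gamma^2-\|Y\|_P^2.\tag{9}$$

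Put $G=E+\frac\alpha4F$. By (8), (9) and $\Gamma\succeq\alpha K$,

$$G(t+1)-G(t)\le-\tfrac\alpha4E(t).$$

It remains to compare $G$ with $E$. We have $|\tilde X^TKv|\le\frac12\|\tilde X\|_\Gamma^2+E/(2\alpha)$. Also $P\preceq K$, so $\|X\|_P^2\le2\|Y\|_P^2+2\|v\|_P^2\le2E$. The last condition in (6) then gives $\|\tilde X\|_\Gamma^2\le5E/\alpha$. Therefore

$$\tfrac78E\le G\le\tfrac{19}8E.$$

It follows that $G(t+1)\le(1-2\alpha/19)G(t)$, which proves the lemma. ∎

### C. Proof of Theorem 1: Convergence Rate

We allow an arbitrary $z(0)$, since Theorem 2 will need it.

*Step 1: a symmetric second-order form.* By (5), $hA\succeq2I$. Hence $Q=(hA-I)^{-1}$ satisfies $0\prec Q\preceq I$ and $hAQ=I+Q$. Define the $N\times N$ matrices

$$K=\begin{bmatrix}I&0\\0&I+Q\end{bmatrix},\qquad B=\begin{bmatrix}\operatorname{diag}(b)&0\\0&0\end{bmatrix},\qquad P=\frac1h\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix},$$

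and put $\Gamma=L+(K-B)/h-P$.

Let $e(t)=x(t)-\Psi z(t)$. Rules (1)–(2) say that $z(t+1)-z(t)=e_S(t)/h$ and

$$e(t+1)-e(t)=-\Big[Le(t)+\frac{\Psi e_S(t)-Be(t)}h\Big]-(\Lambda z(t),0).\tag{10}$$

Multiplication by $K$ makes the bracket symmetric. Precisely, for every $e$,

$$K\Big[Le+\frac{\Psi e_S-Be}h\Big]=Le+\frac{Ke-Be}h.\tag{11}$$

This is immediate in the rows of $S$. For the rows of $U$, write $\psi=\Psi e_S$, so that $(Le)_U=A(e_U-\psi_U)$. Using $QA=(I+Q)/h$,

$$(I+Q)\Big[A(e_U-\psi_U)+\frac{\psi_U}h\Big]=A(e_U-\psi_U)+\frac{(I+Q)e_U}h,$$

which proves (11).

Set $v=e/h$, $X(0)=(z(0),0)$ and $X(t+1)=X(t)+v(t)$. Then $X_S(t)=z(t)$, and (10)–(11) give exactly the recursion (7).

*Step 2: verification of (6).* We take $\alpha=c/h=1/\sqrt{h\tau}$. Given any vector $e$, put

$$y=e_S,\qquad\psi=\Psi y,\qquad f=e_U-\psi_U,\qquad r=hAe_U-(hA-I)\psi_U.$$

Then $e^TLe=y^T\Lambda y+f^TAf$. In particular, $P\preceq I/h$. Completing the square in an eigenbasis of $A$ gives

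$$h\,f^TAf+\|e\|_K^2=\|\psi\|^2+\|r\|_Q^2.\tag{12}$$

Therefore

$$h\,e^T\Gamma e=(h-1)\,y^T\Lambda y+\|\psi\|^2-\sum_ib_iy_i^2+\|r\|_Q^2.\tag{13}$$

By the upper bounds in (4) and Lemma 1, the right side is at least

$$(h-1-2H)\,y^T\Lambda y+c\|\psi\|^2+\|r\|_Q^2\ \ge\ 3\,y^T\Lambda y+c\|e\|_K^2,$$

where the last step uses (12). Thus $\Gamma\succeq3P+\alpha K$. Also $B\succeq0$, because $c\le1/2$. Hence $\Gamma\preceq L+K/h\preceq\frac54K$.

For the last condition, note that $\ker P$ consists of the vectors that are constant on $S$. Given $X$, we can therefore choose $e\in X+\ker P$ with $\psi\perp\mathbf 1$ and $r=0$. By (13) and the lower bounds in (4) and Lemma 1,

$$h\,e^T\Gamma e\le h\,y^T\Lambda y+2c\|\psi\|^2\le(h+2c\tau)\,y^T\Lambda y.$$

Here $y^T\Lambda y=h\|X\|_P^2$ and $\alpha(h+2c\tau)=c+2\le5/2$. So (6) holds, and Lemma 2 applies.

*Step 3: return to the node values.* The quantity $\mathbf 1^Tx(t)-b^Tz(t)$ is conserved. Define $\xi$ by

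$$\sigma N\xi=\mathbf 1^Tx(0)-b^Tz(0).\tag{14}$$

Fix $t$, and put $\rho=\sqrt{h\tau E(t)}$, $\mu=m^Tz/N$ and $y=z-\mu\mathbf 1$. Then $m^Ty=0$, so $\Psi y\perp\mathbf 1$. Also $y^T\Lambda y=h\|X\|_P^2\le2hE(t)$. Using Lemma 1 and $2H\le\tau/4$, we obtain

$$\|\Psi y\|^2\le2\rho^2,\qquad\sum_im_iy_i^2\le\tfrac52\rho^2,\qquad\|e\|=h\|v\|\le c\rho.$$

Substituting $x=\mu\mathbf 1+\Psi y+e$ into the conserved quantity gives

$$\sigma N(\xi-\mu)=\mathbf 1^Te+\big(m-b-\tfrac32cm\big)^Ty.$$

By (4), the $i$th entry of $m-b-\frac32cm$ has size at most $cm_i/2$. The Cauchy–Schwarz inequality and $\sigma\ge c$ now give $\sqrt N|\xi-\mu|\le1.8\rho$. Hence

$$\max\big\{\|x(t)-\xi\mathbf 1\|,\ \|z(t)-\xi\mathbf 1\|\big\}\le4\rho\le4\sqrt{3h\tau E(0)}\;e^{-\alpha t/20}.\tag{15}$$

If $z(0)=0$, then $\sigma\xi=\bar x$ and $X(1)=v(0)=x(0)/h$. Since $K\preceq2I$ and $P\preceq I/4$, we have $E(0)\le\frac94\|x(0)\|^2/h^2$. Multiplying (15) by $\sigma\le2c$ gives the theorem, with constant $12\sqrt3<21$. ∎

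### D. Proof of Theorem 2: Convergence without Rescaling

One period acts linearly on $x$. A constant vector stays constant throughout the period. The quantity $\mathbf 1^Tx-\sum_ia_i$ is conserved, so each settlement restores the original sum. It therefore suffices to follow one period from a vector with $\mathbf 1^Tx=0$ and $\|x\|=1$.

Put $\kappa=\alpha/20$. We write $\approx$ for equality up to an error $(N\tau)^Ce^{-\kappa T/2}$, where $C$ is an absolute constant. For a general starting state, $E(0)=O(N)(\|x(0)\|^2+\|z(0)\|^2)$. So (14) and (15) bound all values in stages 1 and 2 by a fixed power of $N\tau$.

*Stage 1.* By (15), at the end $z\approx\zeta\mathbf 1$ for some scalar $\zeta$. After settlement, $\mathbf 1^Tx=0$.

*Stage 2.* By (14) and (15), at the end $x\approx\xi\mathbf 1$ and $z\approx\xi\mathbf 1$, where $c\xi\approx-(1-c)\zeta$. The vector $p$ of values to be held therefore satisfies $p_i\approx\zeta+c(\xi-\zeta)\approx0$. The ledger equals $b_i$ times the change in $z_i$, so

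$$a_i\approx(1-c)m_i(\xi-\zeta)\approx m_i\xi.$$

*Stage 3.* From the second iteration on, $x_U-(\Psi p)_U$ is multiplied by $W_{UU}$ at each step. By (5), $\|W_{UU}\|\le e^{-\kappa}$. So the values remain polynomially bounded, and $x\approx0$ just before settlement.

Multiplying the update by $\Psi^T$ shows that

$$a(s+1)-a(s)=\Psi^T\big(x(s+1)-x(s)\big)+\Lambda x_S(s).$$

Sum this over the stage. The first term telescopes to approximately $-\xi m$. Each $x_S(s)$ is within $(N\tau)^{O(1)}e^{-\kappa T}$ of a constant vector, and $\Lambda\mathbf 1=0$. Since $Te^{-\kappa T}\le2\kappa^{-1}e^{-\kappa T/2}$, the second term sums to approximately zero. Thus $a\approx0$, and $x\approx0$ after settlement as well.

With $T=\lceil4C\kappa^{-1}\ln(N\tau)\rceil$, each period contracts the disagreement by at least the factor $e^{-\kappa T/4}$. Within a period the disagreement grows by at most $(N\tau)^C$. A period lasts $3T$ iterations, so the theorem follows with $C_0=80C$. ∎

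### E. Proof of Theorem 3: Placement

For $\theta\ge1$, let $g(\theta)$ be the largest diagonal entry of $(\theta^{-1}I+L)^{-1}$.

**Lemma 3.** *If $\omega\theta\ge6$, then $g(\theta)/\theta\le\max\{10/\sqrt{\omega\theta},\,4/N\}$.*

*Proof.* The reciprocal of the $i$th diagonal entry is the minimum of $J(f)=f^TLf+\|f\|^2/\theta$ subject to $f_i=1$. If $f\ge1/2$ everywhere, then $J(f)\ge N/(4\theta)$.

Otherwise, take a shortest path $i=i_0,\dots,i_r$ to the set $\{f<1/2\}$. Let $w$ be the minimum edge weight. The edges of the path give $J(f)\ge w/(4r)$. For $s<r$ and any neighbor $j$ of $i_s$,

$$w(f_{i_s}-f_j)^2+\frac{f_j^2}{\theta}\ge\frac{1}{4(\theta+1/w)}.$$

A node is adjacent to at most three nodes of a shortest path, and each edge occurs at most twice among these terms. Summing gives $J(f)\ge rd_{\min}/(12(\theta+1/w))$.

If $w\theta\ge1$, the product of the two bounds gives $J(f)^2\ge\omega/(96\theta)$. If $w\theta<1$, the second gives $J(f)\ge\omega/24$. In both cases $J(f)\ge\frac1{10}\sqrt{\omega/\theta}$. ∎

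*Part (a).* Start with $U=V$. For the current $U$, put $G=(\theta^{-1}I+L_{UU})^{-1}$ and $q=G\mathbf 1$. While some $j$ has $q_j\ge\theta/2$, move it into $S$. Initially $q=\theta\mathbf 1$, so at least one node is moved.

Removing $j$ replaces $G$ by $G-G_{\cdot j}G_{j\cdot}/G_{jj}$. So the diagonal entries never increase, and $\mathbf 1^TG\mathbf 1$ falls by $q_j^2/G_{jj}\ge\theta^2/(4g(\theta))$. This quantity starts at $N\theta$ and remains nonnegative. Hence $|S|\le4Ng(\theta)/\theta$.

At termination, $Aq=\mathbf 1-q/\theta\ge\frac12\mathbf 1$ entrywise. Since $A^{-1}$ is nonnegative, $u_U\le2q$, and so $H\le\theta$. With $\theta=1600/(\omega\delta^2)$, Lemma 3 gives $|S|\le\max\{\delta N,16\}=\delta N$.

*Part (b).* Put $n=\lceil2\log_2N\rceil$, $\theta=\lceil(1440n/\delta)^2/\omega\rceil$ and $p=144g(\theta)/\theta$. Lemma 3 gives $np\le\delta$.

The expansion $(\theta^{-1}I+L)^{-1}=\sum_s(1+1/\theta)^{-s-1}W^s$ shows that $\sum_{s<\theta}(W^s)_{jj}\le3g(\theta)$ for every $j$. Consider the first $\theta$ positions of a walk from a fixed node. The expected number of ordered pairs of times with equal positions is at most $6\theta g(\theta)$. By the Markov and Cauchy–Schwarz inequalities, the walk visits at least $\theta/(48g(\theta))$ distinct nodes with probability at least $7/8$.

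The walk therefore misses an independent random set of density $p$ with probability at most $1/8+e^{-3}<1/4$. So, with probability at least $1/2$, the set is one that the walk hits with probability at least $1/2$.

We may couple $S$ to contain $n$ independent sets of density $p$. With probability at least $1-N2^{-n}\ge1-1/N$, the walk from every node then hits $S$ within $\theta$ steps with probability at least $1/2$. On this event, $H\le2\theta$. ∎

### F. Proof of Theorem 4: Lower Bound

The Carne–Varopoulos inequality [18], [19] states that a symmetric stochastic matrix $W$ supported on the edges and the diagonal satisfies

$$(W^s)_{jl}\le2\exp\big(-\operatorname{dist}(j,l)^2/(2s)\big),\qquad s\ge1.$$

Put $\beta=8\ln(4RN^3/\nu)$, and $t_i=D_S(Z,i)/\beta$ for every node $i$. Then $t_i\le N^2$ everywhere, $t_i=0$ on $Z$, and

$$t_i\le t_l+\operatorname{dist}(l,i)^2/\beta\qquad\text{for }l\in S\cup Z.\tag{16}$$

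Compare two runs. In the first, all inputs are zero and all readings are exact. In the second, the input is the indicator of $Z$. Each reading in the second run is set equal to its counterpart in the first whenever this is permissible, and is exact otherwise. Let $\Delta(t)$ be the difference of the two value vectors. Its entries have size at most $2R$.

We claim that if $t+1<t_i$, then $|\Delta_j(t)|\le\nu$ for $j=i$ and for every neighbor $j$ of $i$. We use induction on $t$, for all $i$ simultaneously.

By the induction hypothesis, $\Delta_l(t')=0$ whenever $l\in S$, $t'\le t$ and $t'<t_l$. Indeed, such a node lies outside $Z$, and its readings before time $t'$ agree in the two runs.

Run the random walk from $j$ until it hits $S$ or has made $t$ steps. Let $s$ be the stopping time and $l$ the final position. Unrolling (1) gives

$$\Delta_j(t)=\mathbb E\,\Delta_l(t-s).$$

A pair $(l,s)$ contributes only if $l\in S\cup Z$ and $t-s\ge t_l$. For such a pair put $d=\operatorname{dist}(l,i)$. By (16),

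$$s+1<t_i-t_l\le d^2/\beta.$$

Thus $d\ge2$ and $\operatorname{dist}(j,l)\ge d/2$. The pair has probability at most $(W^s)_{jl}$, which is zero for $s=0$ and at most $2e^{-\beta/8}$ otherwise. There are at most $N^3$ pairs, so

$$|\Delta_j(t)|\le4RN^3e^{-\beta/8}=\nu.$$

This proves the claim.

If $T+1<t_i$, node $i$ has the same input and the same readings in both runs up to time $T$, so it produces the same estimate. The two averages are $0$ and $|Z|/N$, which contradicts the assumed accuracy. ∎

### G. Proof of Proposition 1: Small Gains

For $0\le s\le3/\tau$, consider the symmetric matrix

$$M(s)=L-sI+\frac{s}{1-hs}B.$$

If $M(s)x=0$ with $x\ne0$, then $(x,\ x_S/(1-hs))$ is an eigenvector of (1)–(2) with eigenvalue $1-s$.

The first two eigenvectors of $L$ are $\mathbf 1$ and $(\cos(\pi(j-\frac12)/N))_j$. Every $f$ in their span satisfies $f_j^2\le3\|f\|^2/N$, and hence $f^TBf\le\|f\|^2/4$. At $s=3/\tau$ we have $hs\le1/2$, so on this plane

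$$f^TM(s)f\le\Big(\frac1\tau-\frac3\tau+\frac{3}{2\tau}\Big)\|f\|^2<0\qquad(f\ne0).$$

The second smallest eigenvalue of $M(s)$ is therefore positive at $s=0$ and negative at $s=3/\tau$. It vanishes somewhere in between. ∎

## VI. Concluding Remarks

Acceleration by node memory does not require the whole network to take part. Under the weight conditions of Section II, any set of memory nodes achieves time constant $O(\sqrt{\tau(H+1)})$ when its gains are matched to the mean return times. On chains, and on grids with evenly spaced memory nodes, longer memory and nonlinear processing improve on this by at most logarithmic factors at logarithmic word length.

We have not shown that the bound is optimal for every individual graph and placement, and logarithmic gaps remain in the two examples. The constants have not been optimized. The analysis also relies on symmetry and on a fixed synchronous network. Whether a few memory nodes can accelerate directed or time-varying networks remains open.
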